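\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\opt}{^\star}
\newcommand{\Let}{\triangleq}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Retr}{\mathrm{R}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{Reaching the Global Optimum of Stiefel Activation Steering\\ at Sharp Rates via Riemannian Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stiefel activation steering diversifies parallel generations of a language model by maximizing the volume spanned by their steered activations. For this nonconvex problem, \citet{zhu} proved that Riemannian gradient descent with a small initial stepsize finds, within $K$ iterations, a point whose squared gradient norm is $O(1/K)$. We prove that the same algorithm converges linearly to a global minimizer, for every choice of its line-search parameters. Uniformly over all activation matrices of rank $r$, the last iterate has optimality gap $O(r/K)$ and squared gradient norm $O(r/K^2)$, and both orders are sharp. We then remove the special initialization. Over an explicit range of stepsizes, the algorithm converges linearly to a global minimizer from every starting point whose column space meets that of the activations only at the origin. The delay caused by saddle points is at most logarithmic in the inverse angle between the two spaces. Finally, we determine the exact error of the one-step heuristic of Zhu et al.\ and show that its infinite-stepsize limit is optimal.
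\end{abstract}

\section{Introduction}

Sampling several responses from a language model helps only if the responses differ. The STARS method of \citet{zhu} encourages them to differ by intervening on hidden states. At each token, it adds orthogonal steering vectors of equal length to the activations of $N$ concurrent runs, and it chooses these vectors to make the resulting volume as large as possible. Every token therefore gives rise to a log-determinant problem on a Stiefel manifold.

The existing guarantee for this problem concerns stationarity. Theorem~1 of \citet{zhu} states that Riemannian gradient descent with backtracking satisfies $\min_{k\le K}\|\grad\ell(V_k)\|_F^2=O(1/K)$, where $\ell$ is the negative log-determinant. The theorem assumes a starting point orthogonal to the activations, and an initial stepsize below a threshold that is hard to evaluate. It does not compare the volume found with the largest possible volume.

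The obstacle to a global statement is that the problem has non-optimal stationary points, and a descent argument cannot tell them from minimizers. We use two further pieces of structure. The first is that the Gram matrix of the steered activations is affine in the steering matrix on the feasible set. The second is that an iteration acts on the component orthogonal to the activations by right multiplication, and this multiplication is expanding near every non-optimal stationary point.

\textbf{Contributions.} The results of this paper are the following.
\begin{itemize}[leftmargin=5mm]
\item In Section~\ref{sec:rates}, we show that the algorithm of \citet{zhu}, unchanged and with any initial stepsize, converges linearly to a global minimizer. We also improve $O(1/K)$ for the best iterate to $O(r/K^2)$ for the last iterate, with a constant independent of the activations, and we prove matching lower bounds.
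\item In Section~\ref{sec:arbitrary}, we prove global linear convergence from an explicit open set of starting points of full measure, after a delay with optimal dependence on the initial angle.
\item In Section~\ref{sec:one-step}, we solve the line-search problem that the one-step heuristic of \citet{zhu} approximates.
\end{itemize}

\textbf{Notations.} We write $\langle A,B\rangle=\Tr[A^\top B]$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. Vector norms $\|\cdot\|$ are Euclidean, and $\dist$ is the Frobenius distance. For a $d\times N$ matrix, $\sigma_{\min}$ is the $N$-th singular value. The semidefinite order is $\succeq$.

\section{Related Works}

\textbf{Activation Steering on Manifolds.} Volume maximization for diverse generation was studied on a product of spheres by \citet{khanh} and on the Stiefel manifold by \citet{zhu}. To our knowledge, Theorem~1 of the latter is the strongest earlier guarantee for the algorithm studied here. Its order agrees with the general nonconvex bound of \citet{bac}. \citet{nguyen} prove global convergence for a different steering problem, with a quadratic objective on a single sphere.

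\textbf{Determinants and Polar Factors.} The extreme determinants of a sum of matrices with prescribed eigenvalues or singular values are classical \citep{fiedler,limathias}. The optimal value in Proposition~\ref{prop:opt} can be deduced from these bounds, and we do not claim it as new. The closest convergence analysis is that of \citet{av}, who study gradient descent for a linear objective on the square orthogonal group. They obtain linear and $O(1/K)$ rates for a fixed stepsize and a start within geodesic distance $\pi$ of the solution. Like them, we work with rotation angles and quadratic growth. We also use the gradient dominance argument of \citet{polyak}, and the standard passage from function values to gradient norms described by \citet{nesterov}.

\textbf{Saddle Avoidance.} Stable manifold arguments show that strict saddles are avoided from almost every start, for small fixed stepsizes \citep{lee} and for a modified Armijo rule \citep{musat}. They neither identify the exceptional starts nor bound the running time, which can be exponential \citep{du}. Theorem~\ref{thm:arbitrary} treats the unmodified Armijo rule under a checkable condition. Its proof borrows three ideas: certifying optimality by the sign of a multiplier matrix \citep{journee}, excluding bad limits through a nondegeneracy that the dynamics preserve \citep{chizat}, and the invariant cones of hyperbolic dynamics.

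\section{The Steering Problem and Its Global Minimizers}

Let $H\in\R^{d\times N}$, with $d\ge N$, hold the activations of $N$ runs, and let $\alpha>0$ be the steering magnitude. On the manifold $\St(d,N,\alpha)=\{V\in\R^{d\times N}:V^\top V=\alpha I\}$, the steering problem is
\begin{equation}\label{eq:problem}
\ell\opt\Let\min_{V\in\St(d,N,\alpha)}\ell(V),\qquad \ell(V)\Let-\log\det\big((H+V)^\top(H+V)\big).
\end{equation}
We assume that $H$ has rank $r\ge1$, since $\ell$ is constant otherwise. Fix a thin singular value decomposition (SVD) $H=\sum_{i=1}^N\sigma_iu_iw_i^\top$ with $\sigma_1\ge\dots\ge\sigma_N$, and put $U=[u_1,\dots,u_r]$. Our rates are expressed through
\[
b_i\Let\frac{2\sqrt\alpha\,\sigma_i}{\alpha+\sigma_i^2}\in(0,1]\quad(i\le r),\qquad \mu\Let\min_{i\le r}b_i,\qquad L\Let\max_{i\le r}b_i .
\]
We first identify the set that the algorithm should reach.

\begin{proposition}[Global minimizers and quadratic growth]\label{prop:opt}
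We have $\ell\opt=-2\sum_{i=1}^N\log(\sigma_i+\sqrt\alpha)$, and the set of minimizers is
\[
\mc V\opt=\{V\in\St(d,N,\alpha):Vw_i=\sqrt\alpha\,u_i\text{ for all }i\le r\}.
\]
Every feasible $V$ satisfies $\ell(V)-\ell\opt\ge\frac{\mu}{12\alpha}\dist(V,\mc V\opt)^2$.
\end{proposition}

\section{Global Convergence of Riemannian Gradient Descent}

Algorithm~\ref{alg:rgd} restates Algorithm~2 of \citet{zhu}, with the starting point as an input. The Riemannian gradient $\grad\ell(V)$ is the orthogonal projection of $\nabla\ell(V)=-2(H+V)[(H+V)^\top(H+V)]^{-1}$ onto the tangent space at $V$. The polar retraction is $\Retr_V(\Xi)=\sqrt\alpha(V+\Xi)(\alpha I+\Xi^\top\Xi)^{-1/2}$.

\begin{algorithm}[h]
\caption{Riemannian gradient descent with backtracking \citep{zhu}}\label{alg:rgd}
\begin{algorithmic}[1]
\REQUIRE $H$, $\alpha$, a feasible $V_0$ with $\ell(V_0)<\infty$, parameters $\rho,c\in(0,1)$ and $\bar\eta>0$
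\FOR{$k=0,1,2,\dots$}
\STATE Let $\eta_k$ be the largest $\eta\in\{\bar\eta,\rho\bar\eta,\rho^2\bar\eta,\dots\}$ with $\ell(V_k)-\ell(\Retr_{V_k}(-\eta\grad\ell(V_k)))\ge c\eta\|\grad\ell(V_k)\|_F^2$
\STATE $V_{k+1}\leftarrow\Retr_{V_k}(-\eta_k\grad\ell(V_k))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The line-search parameters enter our bounds through
\[
\bar t\Let\bar\eta/\alpha,\qquad \tau\Let\min\{\bar t,\ \rho(1-c)/L\},\qquad \tau_0\Let\min\{\bar t,\ \rho(1-c)\}\le\tau .
\]

\subsection{Sharp Rates from the Orthogonal Initialization}\label{sec:rates}

\citet{zhu} assume $d\ge N+r$ and initialize with a feasible $V_0$ such that $H^\top V_0=0$. Our first theorem covers every such choice.

\begin{theorem}[Global convergence rates]\label{thm:main}
Let $H^\top V_0=0$, and let $\rho,c\in(0,1)$ and $\bar\eta>0$ be arbitrary. The iterates of Algorithm~\ref{alg:rgd} converge to some $V_\infty\in\mc V\opt$, and the following hold for all $K\ge1$.
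\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item The convergence is linear:
\[
\max\Big\{\frac{\alpha}{2L}\|\grad\ell(V_K)\|_F^2,\ \frac{\mu}{4\alpha}\|V_K-V_\infty\|_F^2\Big\}\le\ell(V_K)-\ell\opt\le r(1-c\tau\mu)^K .
\]
\item With $\omega\Let c\tau/\bar t$,
\[
\ell(V_K)-\ell\opt\le\frac{r}{1+c\tau K},\quad
\min_{0\le k\le K}\|\grad\ell(V_k)\|_F^2\le\frac{4r}{\alpha c^2\tau^2K^2},\quad
\|\grad\ell(V_K)\|_F^2\le\frac{54\,r}{\alpha\omega^4\tau^2K^2}.
\]
\end{enumerate}
\end{theorem}

Replacing $\tau$ by $\tau_0$ in part (ii) gives bounds that depend on $H$ only through its rank. This matters when the runs have nearly collapsed, because the activations are then almost linearly dependent and $\mu$ is tiny. The next theorem shows that, for fixed line-search parameters, none of these orders can be improved.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Fix $\alpha,\bar\eta>0$ and $\rho,c\in(0,1)$, and start Algorithm~\ref{alg:rgd} with $H^\top V_0=0$.
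\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item For every $H$ with $\bar t\mu\le1$ and every $K$, we have $\ell(V_K)-\ell\opt\ge\frac\mu2(1-\bar t\mu)^{2K}$.
\item For all $1\le r\le N$, $d\ge N+r$ and $K\ge1/(2\bar t)$, there is an $H$ of rank $r$ for which
\[
\ell(V_K)-\ell\opt\ge\frac{r}{16\,\bar tK},\qquad \min_{0\le k\le K}\|\grad\ell(V_k)\|_F^2\ge\frac{r}{32\,\alpha\bar t^{\,2}K^2}.
\]
\end{enumerate}
\end{theorem}

\subsection{General Initializations}\label{sec:arbitrary}

The proof of Theorem~\ref{thm:main} reduces the iteration to $r$ planar rotations. This reduction is not available for a random start, or for a warm start from the previous token. For a general $V_0$ we define
\[
\delta\Let\sigma_{\min}\big((I-UU^\top)V_0\big)/\sqrt\alpha\in[0,1],
\]
the sine of the smallest principal angle between the column spaces of $V_0$ and $H$. The orthogonal initialization is the case $\delta=1$. We have $\delta>0$ exactly when the two spaces meet only at the origin, which holds for almost every $V_0$ if $d\ge N+r$.

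Fix a finite level $\Lambda\ge\ell\opt$, and let $\mc C\Let\{V\in\St(d,N,\alpha):\ell(V)\le\Lambda\}$ and $\bar D\Let\max_{V\in\mc C}\|\nabla\ell(V)\|_F$. For $\Lambda=\ell(V_0)$, the stepsize condition of \citet{zhu} reads $\bar\eta<\sqrt\alpha/\bar D$.

\begin{theorem}[Global convergence whenever $\delta>0$]\label{thm:arbitrary}
Let $\rho,c\in(0,1)$ and $0<\bar\eta<\max\{2\alpha,\sqrt\alpha/\bar D\}$. For every $V_0\in\mc C$ with $\delta>0$, the iterates of Algorithm~\ref{alg:rgd} converge to a point of $\mc V\opt$, and
\begin{equation}\label{eq:eventual}
\ell(V_{k+1})-\ell\opt\le(1-10^{-4}c\tau_0\mu)\,(\ell(V_k)-\ell\opt)\qquad\text{for all }k\ge K_0 .
\end{equation}
The delay $K_0$ can be chosen as follows.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item In general, $K_0=C(1+\log(1/\delta))$, where $C$ depends on $(H,\alpha,\Lambda,\rho,c,\bar\eta)$ but not on $V_0$.
\item There is an absolute constant $C_0$ such that, if $\alpha\ge C_0\|H\|_2^2$ and $\bar\eta<2\alpha$, then
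\[
K_0=\frac{1600}{\tau_0\mu}\log\frac{48\,\sigma_1}{\sigma_r\delta^2}.
\]
\end{enumerate}
Already for $N=1$, convergence to $\mc V\opt$ can fail when $\delta=0$, and a delay of order $\log(1/\delta)$ can be necessary.
\end{theorem}

The condition $\bar\eta<2\alpha$ can be checked without knowing $H$. Repeated singular values and rank-deficient activations are allowed. The constant $C$ produced by our proof can be exponentially large in the problem parameters, and we do not know whether a polynomial bound like that of part (ii) holds for every $\alpha$.

\section{One-step Update with Exact Line Search}\label{sec:one-step}

For use at inference time, \citet{zhu} replace the iteration by the single update $\Retr_{V_0}(\eta H)$, with a finite $\eta$ obtained from a quadratic model. The objective along this curve can be computed exactly.

\begin{proposition}[Exact error of the one-step update]\label{prop:one-step}
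Let $H^\top V_0=0$. For all $\eta\ge0$,
\[
\ell(\Retr_{V_0}(\eta H))-\ell\opt=\sum_{i=1}^r\log\frac{1+b_i}{1+b_i\,\eta\sigma_i/\sqrt{\alpha+\eta^2\sigma_i^2}} .
\]
This gap is strictly decreasing in $\eta$. As $\eta\to\infty$, the update tends to the minimizer $V_\infty$ of Theorem~\ref{thm:main}.
\end{proposition}

Every finite stepsize is therefore suboptimal. The heuristic already computes an SVD of $H$, and a thin SVD, at cost $O(dN^2)$, suffices to form the exact minimizer $\sqrt\alpha\sum_{i=1}^Nu_iw_i^\top$.

\section{Conclusion}

We showed that Riemannian gradient descent solves the Stiefel steering problem globally. From the orthogonal initialization we determined its sharp rates, and from an explicit full-measure set of initializations we proved linear convergence after a logarithmic delay. These results concern problem~\eqref{eq:problem}. Whether solving it more accurately improves the generated text is an empirical question that we have not studied.

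\appendix
\section{Proofs of Main Results}

We work throughout with the normalized variables
\[
G=H/\sqrt\alpha,\qquad s_i=\sigma_i/\sqrt\alpha,\qquad X=V/\sqrt\alpha,\qquad t=\eta/\alpha .
\]
Feasibility means $X^\top X=I$, and in that case
\[
(G+X)^\top(G+X)=A(X)\Let I+G^\top G+G^\top X+X^\top G .
\]
Set $f(X)=-\log\det A(X)$ if $A(X)\succ0$, and $f(X)=+\infty$ otherwise. Since $A$ is affine, $f$ is convex on $\R^{d\times N}$, with gradient $-2GA^{-1}$. On the feasible set, $\ell(V)=f(X)-N\log\alpha$, and we write $F(X)=\ell(V)-\ell\opt$. The Riemannian gradient does not depend on how the objective is extended off the manifold, so
\begin{equation}\label{eq:SM}
S\Let-\sqrt\alpha\,\grad\ell(V)=2GA^{-1}-XM,\qquad M\Let X^\top GA^{-1}+A^{-1}G^\top X .
\end{equation}
A step of size $t$ gives $X_+=(X+tS)R$ with $R=(I+t^2S^\top S)^{-1/2}$. It is accepted if $F(X)-F(X_+)\ge ct\|S\|_F^2$. A subscript $k$ denotes the value at iteration $k$.

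If $X$ and $X+\Delta$ are feasible, then $X^\top\Delta+\Delta^\top X=-\Delta^\top\Delta$. When $A(X)\succ0$, this gives
\begin{equation}\label{eq:identity}
\langle2GA^{-1},\Delta\rangle=\langle S,\Delta\rangle-\tfrac12\langle M,\Delta^\top\Delta\rangle,
\end{equation}
and convexity of $f$ yields
\begin{equation}\label{eq:convex}
f(X+\Delta)\ge f(X)-\langle S,\Delta\rangle+\tfrac12\langle M,\Delta^\top\Delta\rangle .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $Y$ be feasible with $Yw_i=u_i$ for $i\le r$; one example is $\sum_{i\le N}u_iw_i^\top$. Then $Y^\top u_i=w_i$ for $i\le r$, so
\begin{equation}\label{eq:atopt}
A(Y)=\sum_{i\le N}(1+s_i)^2w_iw_i^\top,\qquad M(Y)=\sum_{i\le r}\frac{b_i}{1+b_i}w_iw_i^\top,\qquad S(Y)=0 .
\end{equation}
Inequality~\eqref{eq:convex} at $Y$ gives $f(X)-f(Y)\ge\frac\mu4\|X_1-U\|_F^2$ for every feasible $X$, where $X_1=X[w_1,\dots,w_r]$. This identifies the minimizers and the optimal value.

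It remains to find a minimizer within squared distance $3\|X_1-U\|_F^2$ of $X$. This is immediate if $r=N$. Otherwise, let $X_2=X[w_{r+1},\dots,w_N]$, and let $\zeta_j\in[0,1]$ be the singular values of $(I-UU^\top)X_2$. Since $d-r\ge N-r$, this matrix has a polar factor $Y_2$ with orthonormal columns and $U^\top Y_2=0$. Using $X_1^\top X_2=0$, we obtain
\[
\|Y_2-X_2\|_F^2=2\sum_j(1-\zeta_j)\le2\sum_j(1-\zeta_j^2)=2\|(U-X_1)^\top X_2\|_F^2\le2\|U-X_1\|_F^2 .
\]
Thus $[U,Y_2][w_1,\dots,w_N]^\top$ is the required minimizer.
\end{proof}

The next two lemmas describe the trajectory from an orthogonal start. For $i\le r$, define
\[
\phi_i(\theta)\Let\log\frac{1+b_i}{1+b_i\cos\theta},\qquad\text{so that}\qquad\phi_i'(\theta)=\frac{b_i\sin\theta}{1+b_i\cos\theta}.
\]

\begin{lemma}[Reduction to angles]\label{lem:angles}
Let $G^\top X_0=0$ and $e_i=X_0w_i$. For $\theta\in[-\pi/2,\pi/2]^r$, define $X(\theta)$ by $X(\theta)w_i=\cos\theta_i\,u_i+\sin\theta_i\,e_i$ for $i\le r$ and $X(\theta)w_i=e_i$ for $i>r$. At this point,
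\[
F=\sum_{i\le r}\phi_i(\theta_i),\qquad \|S\|_F^2=\sum_{i\le r}\phi_i'(\theta_i)^2 .
\]
A step of any size $t>0$ leads to $X(\theta^+)$, where $\theta_i^+=\theta_i-\arctan(t\phi_i'(\theta_i))\in[-\pi/2,\pi/2]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:angles}]
The vectors $u_1,\dots,u_r,e_1,\dots,e_N$ are orthonormal. Hence $X=X(\theta)$ is feasible and $X^\top G=\sum_{i\le r}s_i\cos\theta_i\,w_iw_i^\top$. It follows that $Aw_i=(1+s_i^2)(1+b_i\cos\theta_i)w_i$ for $i\le r$ and $Aw_i=w_i$ for $i>r$, which gives the formula for $F$. By~\eqref{eq:SM},
\[
Sw_i=\phi_i'(\theta_i)(\sin\theta_i\,u_i-\cos\theta_i\,e_i)\quad(i\le r),\qquad Sw_i=0\quad(i>r).
\]
These vectors are mutually orthogonal, so the retraction normalizes each $(X+tS)w_i$ separately. This gives the formula for $\theta_i^+$. The subtracted angle has the sign of $\theta_i$ and modulus less than $\pi/2$, so the interval is preserved.
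\end{proof}

\begin{lemma}[Scalar estimates]\label{lem:scalar}
Write $\phi=\phi_i$ and $b=b_i$. On $[-\pi/2,\pi/2]$,
\begin{gather*}
0\le\phi''\le b,\qquad \tfrac b2|\theta|\le|\phi'|\le b\min\{1,|\theta|\},\\
b\phi\le(\phi')^2\le2b\phi,\qquad \tfrac b2(1-\cos\theta)\le\phi\le|\phi'| .
\end{gather*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Let $x=\cos\theta\in[0,1]$. The first line follows from $\phi''=b(b+x)/(1+bx)^2$, from $b+x\le1+bx$, and from $b|\tan(\theta/2)|\le|\phi'|\le b|\sin\theta|$. For the second line, the bounds $1-1/y\le\log y\le y-1$ give
\[
\frac{b(1-x)}{1+b}\le\phi\le\frac{b(1-x)}{1+bx},\qquad\text{while}\qquad(\phi')^2=\frac{b^2(1-x)(1+x)}{(1+bx)^2}.
\]
Now use $1+bx\le1+x$, $(1+b)(1+x)\le2(1+bx)\le2(1+bx)^2$, and $1-x\le|\sin\theta|$.
\end{proof}

We can now prove the two theorems of Section~\ref{sec:rates}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
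By Lemma~\ref{lem:angles}, $X_k=X(\theta_k)$ with $\theta_{0,i}=\pi/2$. In particular, $F_0=\sum_i\log(1+b_i)\le rL\le r$. Write $g_{k,i}=\phi_i'(\theta_{k,i})$.

\emph{Stepsizes.} For $y\ge0$ we have $y-y^2/4\le\arctan y\le y$, as one sees by differentiating. Let $g=\phi_i'(\theta)$ and $\psi=\arctan(tg)$. By Lemma~\ref{lem:scalar},
\[
\phi_i(\theta)-\phi_i(\theta-\psi)\ge g\psi-\tfrac{b_i}{2}\psi^2\ge tg^2\big(1-\tfrac14tb_i-\tfrac12tb_i\big)\ge tg^2(1-tL).
\]
Every $t\le(1-c)/L$ is therefore accepted. Hence $\tau\le t_k\le\bar t$ and
\begin{equation}\label{eq:decrease}
F_{k+1}\le F_k-c\tau\|S_k\|_F^2 .
\end{equation}

\emph{Linear rate.} Lemma~\ref{lem:scalar} gives $\mu F_k\le\|S_k\|_F^2\le2LF_k$ and
\[
\|X_k-X(0)\|_F^2=2\sum_i(1-\cos\theta_{k,i})\le4F_k/\mu .
\]
Together with~\eqref{eq:decrease}, this proves (i) with $V_\infty=\sqrt\alpha\,X(0)\in\mc V\opt$.

\emph{Optimality gap and best iterate.} Since $|\phi_i'|\ge\phi_i$, the Cauchy--Schwarz inequality gives $\|S_k\|_F^2\ge F_k^2/r$. By~\eqref{eq:decrease}, $1/F_{k+1}\ge1/F_k+c\tau/r$ as long as $F_{k+1}>0$. Hence $F_K\le r/(1+c\tau K)$. Summing~\eqref{eq:decrease} over $\lceil K/2\rceil\le k\le K$ then yields
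\[
\frac{c\tau K}{2}\min_{k\le K}\|S_k\|_F^2\le F_{\lceil K/2\rceil}\le\frac{2r}{c\tau K}.
\]

\emph{Last iterate.} Long steps may increase some of the terms $\phi_i$, so we split the indices. Call $i$ \emph{soft} if $\bar tb_i\le1$, and \emph{stiff} otherwise. For a soft index with $\theta_{k,i}\ge0$, we have $0\le t_kg_{k,i}\le\min\{1,\theta_{k,i}\}$. Induction gives
\begin{equation}\label{eq:soft}
0\le(1-\bar tb_i)\theta_{k,i}\le\theta_{k+1,i}\le\theta_{k,i}-\tfrac34t_kg_{k,i}\le(1-\tfrac38\tau b_i)\theta_{k,i}.
\end{equation}
Thus $0\le g_{k,i}\le\frac\pi2b_ie^{-3\tau b_ik/8}$. Since $(k+1)\tau b_ie^{-3\tau b_ik/8}\le1+8/(3e)<2$, we obtain
\begin{equation}\label{eq:softsum}
\sum_{i\text{ soft}}g_{k,i}^2\le\frac{10r}{\tau^2(k+1)^2}.
\end{equation}
Let $E_k=\sum_{i\text{ stiff}}\phi_i(\theta_{k,i})$. By convexity of $\phi_i$, a soft term decreases by at most $t_kg_{k,i}^2$ in step $k$. Also $\sum_{i\text{ stiff}}g_{k,i}^2\ge E_k/\bar t$ by Lemma~\ref{lem:scalar}. The acceptance condition therefore implies
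\[
E_{k+1}\le E_k-ct_k\sum_{i\text{ stiff}}g_{k,i}^2+t_k\sum_{i\text{ soft}}g_{k,i}^2\le(1-\omega)E_k+\frac{10r\bar t}{\tau^2(k+1)^2}.
\]
We unroll this recursion, using $K/j\le1+K-j$ for $1\le j\le K$ and $\sum_{n\ge0}(n+1)^2(1-\omega)^n\le2/\omega^3$:
\[
E_K\le(1-\omega)^KrL+\frac{10r\bar t}{\tau^2}\sum_{j=1}^K\frac{(1-\omega)^{K-j}}{j^2}\le\frac{2r}{\omega^3K^2}\Big(L+\frac{10\bar t}{\tau^2}\Big).
\]
Since $L\tau\le1$ and $L\bar t\le1/\omega$, the stiff indices contribute at most $2LE_K\le44r/(\omega^4\tau^2K^2)$ to $\|S_K\|_F^2$. Adding~\eqref{eq:softsum} proves the last bound in (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a soft index, \eqref{eq:soft} gives $\theta_{k,i}\ge\frac\pi2(1-\bar tb_i)^k$. Since $1-\cos\theta\ge(2\theta/\pi)^2$ on $[0,\pi/2]$, Lemma~\ref{lem:scalar} yields $\phi_i(\theta_{k,i})\ge\frac{b_i}2(1-\bar tb_i)^{2k}$. This proves (i).

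For (ii), choose the $r$ nonzero singular values so that every $b_i$ equals $b=1/(2\bar tK)\in(0,1]$. Bernoulli's inequality gives $(1-\bar tb)^k\ge1/2$ for $k\le K$. Hence $F_k\ge rb/8$ and $\|S_k\|_F^2\ge bF_k\ge rb^2/8$.
\end{proof}

For general starting points, the multiplier matrix $M$ takes over the role of the angles.

\begin{lemma}[Properties of the multiplier]\label{lem:M}
Let $X$ be feasible with $A\succ0$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item $\lambda_{\max}(M)\le\min\{1/2,\ \sqrt\alpha\,\|\nabla\ell(V)\|_F\}$.
\item If $M\succeq-\frac\mu{12}I$, then $\|S\|_F^2\ge\mu F/48$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:M}]
Let $P=G+X$, let $v$ be a unit vector, and put $a=\|PA^{-1}v\|=(v^\top A^{-1}v)^{1/2}$. Then
\[
v^\top Mv=2(Xv)^\top PA^{-1}v-2v^\top A^{-1}v\le2a-2a^2\le\min\{1/2,\,2a\},
\]
and $2a\le\|2PA^{-1}\|_F=\sqrt\alpha\|\nabla\ell(V)\|_F$. This proves (i).

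For (ii), let $X+\Delta$ be a nearest minimizer. Proposition~\ref{prop:opt} gives $\|\Delta\|_F^2\le12F/\mu$. By~\eqref{eq:convex},
\[
F\le\|S\|_F\|\Delta\|_F+\tfrac\mu{24}\|\Delta\|_F^2\le\|S\|_F\sqrt{12F/\mu}+F/2,
\]
which rearranges to the claim.
\end{proof}

We also need estimates for a single step. Let $\Delta=X_+-X$, so that $\Delta=tS-X_+(R^{-1}-I)$. Since $\sqrt{1+y^2}-1\le\min\{y,y^2/2\}$ for $y\ge0$, every $w\in\R^N$ satisfies
\begin{equation}\label{eq:retr}
\|(\Delta-tS)w\|=\|(R^{-1}-I)w\|\le t\|Sw\|\min\{1,\ t\|S\|_2/2\}.
\end{equation}

\begin{lemma}[Accepted stepsizes]\label{lem:step}
If $A_k\succeq\lambda I$ with $0<\lambda\le1$, then $t_k\ge\lambda\tau_0/100$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We drop the index $k$ and show that every $t\le(1-c)\lambda/100$ is accepted. With $P=G+X$ and $B=2PA^{-1}$, we have $S=B-X(X^\top B+B^\top X)/2$, so $\|S\|_2\le4/\sqrt\lambda$. Hence $t\|S\|_2\le\sqrt\lambda/25$, and \eqref{eq:retr} gives $\|\Delta w\|\le1.02\,t\|Sw\|$ for all $w$.

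The matrix $Q=PA^{-1/2}$ has orthonormal columns, and $E=\Delta A^{-1/2}$ satisfies $\|E\|_2\le0.05$. Therefore
\[
J\Let A^{-1/2}(A_+-A)A^{-1/2}=Q^\top E+E^\top Q+E^\top E
\]
satisfies $\|J\|_2\le1/2$ and $\|J\|_F\le2.1\,t\|S\|_F/\sqrt\lambda$. We also have $\Tr J=\langle2GA^{-1},\Delta\rangle$, because $A$ is affine. By \eqref{eq:identity}, \eqref{eq:retr} and Lemma~\ref{lem:M}(i),
\[
\Tr J\ge\big(t-2t^2/\sqrt\lambda-0.27\,t^2\big)\|S\|_F^2 .
\]
Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we conclude that
\[
F(X)-F(X_+)=\log\det(I+J)\ge\Tr J-\|J\|_F^2\ge t(1-7t/\lambda)\|S\|_F^2\ge ct\|S\|_F^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
For the upper bounds it suffices to show that
\begin{equation}\label{eq:goal}
A_k\succeq\tfrac12I\quad\text{and}\quad M_k\succeq-\tfrac\mu{12}I\qquad\text{for all }k\ge K_0 .
\end{equation}
Indeed, Lemmas~\ref{lem:M} and~\ref{lem:step} then give $F_{k+1}\le(1-c\tau_0\mu/9600)F_k$, which implies~\eqref{eq:eventual}. By~\eqref{eq:retr}, $\|X_{k+1}-X_k\|_F^2\le4t_k^2\|S_k\|_F^2\le4\bar tF_k/c$. The iterates are thus Cauchy, and their limit is a minimizer.

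Both parts rest on the matrices $Z_k=(I-UU^\top)X_k$. Since $(I-UU^\top)G=0$, equation~\eqref{eq:SM} gives
\begin{equation}\label{eq:Z}
Z_{k+1}=Z_k(I-t_kM_k)R_k,\qquad\|Z_k\|_2\le1,\qquad\sigma_{\min}(Z_0)=\delta .
\end{equation}

\textbf{Part (i).} All constants in this part depend only on $(H,\alpha,\Lambda,\rho,c,\bar\eta)$. The iterates stay in $\mc C$, where $\det A$ is bounded away from zero and $\|A\|_2\le(1+s_1)^2$. Hence $A^{-1}$ is bounded on $\mc C$. By the identity $A^{-1}-\tilde A^{-1}=A^{-1}(\tilde A-A)\tilde A^{-1}$, the maps $A$, $M$ and $S$ are bounded and Lipschitz there. Lemma~\ref{lem:step} gives $t_k\ge\underline t$ for a constant $\underline t>0$.

\emph{Step 1: $Z_k$ keeps full rank.} By Lemma~\ref{lem:M}(i) and the assumption on $\bar\eta$,
\[
t_k\lambda_{\max}(M_k)\le\min\{\bar\eta/(2\alpha),\ \bar\eta\bar D/\sqrt\alpha\}<1 .
\]
So $I-t_kM_k$ is uniformly positive definite. The same holds for $R_k$, because $S$ is bounded. By~\eqref{eq:Z}, there is a constant $C_1$ such that
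\begin{equation}\label{eq:rank}
\sigma_{\min}(Z_k)\ge\delta e^{-C_1k}.
\end{equation}

\emph{Step 2: an expanding cone.} Put
\[
\nu=\min\Big\{\frac\mu{12},\ \frac{s_r}{2(1+s_1)^2}\Big\},\qquad q_k(z)=z^\top(M_k+\nu I)z .
\]
We claim that the following holds for every small enough constant $\gamma>0$. If $\|S_k\|_F\le\gamma$ and $q_k(z)\le0$, then $z^+=R_k(I-t_kM_k)z$ satisfies
\begin{equation}\label{eq:cone}
q_{k+1}(z^+)\le0,\qquad\|z^+\|\ge(1+\underline t\nu/2)\|z\| .
\end{equation}
The nonzero singular values of $2GA_k^{-1}$ are at least $4\nu$, and $X_kM_k=2GA_k^{-1}-S_k$. If $\gamma\le\nu/2$, Weyl's inequality for singular values shows that each eigenvalue $\lambda_i$ of $M_k$ has modulus at most $\nu/2$ or at least $7\nu/2$. In both cases $|\lambda_i+\nu|\ge\nu/2$.

Let $z'=(I-t_kM_k)z$ and $\kappa=1+t_k\nu$. In an orthonormal eigenbasis of $M_k$,
\[
q_k(z')-\kappa^2q_k(z)=-t_k\sum_iz_i^2(\lambda_i+\nu)^2(1-t_k\lambda_i+\kappa)\le-\frac{\underline t\nu^2}{4}\|z\|^2,
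\]
where we used $1-t_k\lambda_i>0$. Moreover, $q_k(z)\le0$ gives $z^\top z'\ge\kappa\|z\|^2$, so $\|z'\|\ge\kappa\|z\|$. Both $\|R_k-I\|_2$ and $\|M_{k+1}-M_k\|_2$ are at most a constant times $\gamma$, and $\|z'\|$ is at most a constant times $\|z\|$. Hence, for a constant $C_2$,
\[
q_{k+1}(z^+)\le(C_2\gamma-\underline t\nu^2/4)\|z\|^2,\qquad\|z^+\|\ge(1+\underline t\nu-C_2\gamma)\|z\| .
\]
This proves~\eqref{eq:cone} for small $\gamma$.

\emph{Step 3: counting iterations.} At a minimizer, $A\succeq I$ and $M\succeq0$ by~\eqref{eq:atopt}. By quadratic growth and Lipschitz continuity, there is a constant $\bar F>0$ such that $F_k\le\bar F$ implies both inequalities in~\eqref{eq:goal}. Since $F_k$ is nonincreasing, it suffices to bound the first index $k_\star\in\{0,1,\dots,\infty\}$ at which $F_k\le\bar F$.

Fix $\gamma$ as in Step~2 with $48\gamma^2/\mu\le\bar F$. Call an index $k<k_\star$ \emph{slow} if $\|S_k\|_F\le\gamma$, and \emph{fast} otherwise. A fast step decreases $F$ by at least $c\underline t\gamma^2$. So there are at most $n=\lceil(\Lambda-\ell\opt)/(c\underline t\gamma^2)\rceil$ fast indices.

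Suppose that $j,\dots,j+T-1$ are slow, with $T\ge1$. Then $\lambda_{\min}(M_j)<-\nu$, because otherwise Lemma~\ref{lem:M}(ii) would give $F_j\le\bar F$. Let $v$ be a corresponding unit eigenvector, and let $y$ be the unit vector in the direction of $Z_j(Z_j^\top Z_j)^{-1}v$. Set $z^{(k)}=Z_k^\top y$. Then $z^{(j)}$ is a multiple of $v$, so $q_j(z^{(j)})\le0$, and $\|z^{(j)}\|\ge\sigma_{\min}(Z_j)$. By~\eqref{eq:Z}, $z^{(k+1)}=R_k(I-t_kM_k)z^{(k)}$. Now \eqref{eq:rank} and \eqref{eq:cone} give
\[
1\ge\|z^{(j+T)}\|\ge\delta e^{-C_1j}(1+\underline t\nu/2)^T,\qquad\text{so}\qquad T\le C_3\big(j+\log(1/\delta)\big).
\]
A possibly empty run of slow indices, together with the fast index after it, therefore multiplies $j+1+\log(1/\delta)$ by at most $C_3+2$. There are at most $n+1$ such runs, so $k_\star\le(C_3+2)^{n+1}(1+\log(1/\delta))$.

\textbf{Part (ii).} Let $\varepsilon=s_1\le C_0^{-1/2}$. In this part, $O(\cdot)$ hides absolute constants only, and $t\le2$. At every feasible point, $A-I$, $M$ and $S$ have spectral norm $O(\varepsilon)$. For $C_0$ large we thus have
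\[
A\succeq\tfrac12I,\qquad\|M\|_2\le4s_1,\qquad t_k\ge\tau_0/200,\qquad s_r\le\mu\le2s_r .
\]
Consider one step $X\mapsto X_+=X+\Delta$. For $w\in\R^N$, put $v=(I-tM)w$ and $v_+=R^{-1}w$. We claim that
\begin{equation}\label{eq:monotone}
v_+^\top M_+v_+\ge v^\top Mv+\tfrac14ts_r\,|v^\top Mv| .
\end{equation}
Let $p=Gw$, $a=G^\top Xw$, $y=X^\top p$ and $\Gamma^2=\|p\|^2+\|a\|^2$. Then $\|y\|\le\|p\|$ and $(A-I)w=G^\top p+a+y=O(\Gamma)$. Hence $A^{-1}w=w+O(\Gamma)$, and
\[
GA^{-1}w=p+O(\varepsilon\Gamma),\qquad Mw=y+a+O(\varepsilon\Gamma),\qquad Sw=2p-X(y+a)+O(\varepsilon\Gamma).
\]
By~\eqref{eq:retr}, $\|\Delta\|_2=O(t\varepsilon)$, $\Delta w=tSw+O(t\varepsilon\Gamma)$ and $v_+=w+O(t\varepsilon\Gamma)$. It follows that
\[
(A_+^{-1}-A^{-1})w=-A_+^{-1}(G^\top\Delta+\Delta^\top G)A^{-1}w=O(t\varepsilon\Gamma),\qquad M_+w=O(\Gamma).
\]
These estimates yield
\begin{align*}
v_+^\top M_+v_+&=w^\top Mw+2a^\top(A_+^{-1}-A^{-1})w+2(\Delta w)^\top GA_+^{-1}w+O(t\varepsilon\Gamma^2)\\
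&=w^\top Mw+2t\big(2\|p\|^2-y^\top(y+a)\big)+O(t\varepsilon\Gamma^2),\\
v^\top Mv&=w^\top Mw-2t\|y+a\|^2+O(t\varepsilon\Gamma^2).
\end{align*}
We subtract and use $|y^\top a|\le\Gamma^2/2$. For $C_0$ large,
\[
v_+^\top M_+v_+-v^\top Mv=2t\big(2\|p\|^2+y^\top a+\|a\|^2\big)+O(t\varepsilon\Gamma^2)\ge t\Gamma^2/2 .
\]
On the other hand, $a$ lies in the row space of $G$, so $|a^\top w|\le\|a\|\|p\|/s_r\le\Gamma^2/(2s_r)$. Since $v^\top Mv=2a^\top w+O(\Gamma^2)$ and $s_r\le\varepsilon$, we get $|v^\top Mv|\le2\Gamma^2/s_r$ for $C_0$ large. This proves~\eqref{eq:monotone}.

Now suppose that $\lambda_{\min}(M_K)<0$, with unit eigenvector $v_K$. Define $v_k=(I-t_kM_k)R_kv_{k+1}$ backwards for $k<K$. By~\eqref{eq:Z}, $Z_0v_0=Z_Kv_K$, so $\|v_0\|\le1/\delta$. Apply~\eqref{eq:monotone} with $w=R_kv_{k+1}$. It shows that all the numbers $v_k^\top M_kv_k$ are negative, and that their modulus is multiplied by at most $1-t_ks_r/4$ in step $k$. Therefore
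\[
|\lambda_{\min}(M_K)|\le\frac{4s_1}{\delta^2}\exp\Big(-\frac{\tau_0\mu K}{1600}\Big).
\]
For $K\ge K_0$ the right side is at most $s_r/12\le\mu/12$, which proves~\eqref{eq:goal}.

\textbf{Necessity.} Take $N=1$, $d\ge2$ and $\sigma_1\ne\sqrt\alpha$. Then $b=b_1<1$, so $\ell$ is bounded and $\mc C$ can be taken to be the whole sphere. Let $X_0=\cos\theta_0\,u_1+\sin\theta_0\,e_1$, where $e_1\perp u_1$ is a unit vector and $\theta_0=\pi-\arcsin\delta$. The computation of $F$ and $\theta^+$ in Lemma~\ref{lem:angles} is valid at every angle when $b<1$. Since $|\phi_1'(\theta)|\le b|\pi-\theta|/(1-b)$,
\[
|\pi-\theta_k|\le\Big(1+\frac{\bar tb}{1-b}\Big)^k\arcsin\delta .
\]
As long as the right side is at most $\pi/2$, we have $F_k\ge\log(1+b)$. This lasts forever if $\delta=0$, and for $\Omega(\log(1/\delta))$ iterations as $\delta\to0$. Because $F_0$ is bounded uniformly in $\delta$, inequality~\eqref{eq:eventual} forces $K_0=\Omega(\log(1/\delta))$.
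\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one-step}]
The normalized update is $(X_0+\eta G)(I+\eta^2G^\top G)^{-1/2}$. In the notation of Lemma~\ref{lem:angles}, it maps $w_i$ to $(e_i+\eta s_iu_i)/\sqrt{1+\eta^2s_i^2}$. It thus equals $X(\theta)$ with $\theta_i\in(0,\pi/2]$ and $\cos\theta_i=\eta\sigma_i/\sqrt{\alpha+\eta^2\sigma_i^2}$. Lemma~\ref{lem:angles} gives the formula for the gap. Each $\cos\theta_i$ increases strictly to $1$ as $\eta\to\infty$, so the gap decreases strictly and the update tends to $\sqrt\alpha\,X(0)=V_\infty$.
\end{proof}

\end{document}
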